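# The Asymptotic Error of Editing in Nearest Neighbor Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson's edited nearest neighbor rule deletes every training example that is outvoted by its $k$ nearest neighbors, and then classifies by the nearest example that remains. Wilson gave a formula for its asymptotic error in 1972. The derivation was found to be invalid in 1977, leaving the error in more than one dimension unknown. This paper analyzes the original rule, for two classes and odd $k$, by writing it as a chain of majority gates.

For every distribution, the edited rule is asymptotically no worse than the single nearest neighbor rule. For $k=1$ and $k=3$, it is no worse than the $k$ nearest neighbor rule, and this is sharp. For large $k$ it can be strictly worse, and the largest possible gap has order exactly $1/k$. When the inputs have a density, the error converges to a limit that is identified here. Wilson's formula for this limit is wrong in every dimension, but it becomes exact as the dimension tends to infinity.

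## 1 Introduction

This paper studies a standard method for removing noisy labels from a training set (Wilson, 1972). There are $n$ training examples, drawn independently from the distribution of a pair $(X,Y)$ in $\mathbb R^d\times\{0,1\}$. Let $k=2h-1$ be odd. The *vote* on an example is the majority label of its $k$ nearest neighbors among the other examples. An example is *retained* if its label agrees with its vote. All other examples are deleted simultaneously. The *edited rule* gives a test input the label of the nearest retained example, or of the nearest example if none is retained. Let $L_n$ be its probability of error.

Write $\eta(x)=P(Y=1\mid X=x)$ and $p(x)=\min\{\eta(x),1-\eta(x)\}$. Suppose that a rule predicts the less likely label with probability $\varphi(p)$ wherever the noise level is $p$. Its error is:

$$R[\varphi]=E\big[p(X)+(1-2p(X))\,\varphi(p(X))\big] \tag{1}$$

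The Bayes error is $R^*=R[0]$. The asymptotic error of the $k$ nearest neighbor rule is $R_k=R[q]$ (Cover & Hart, 1967; Devroye, 1981), and Wilson argued that $L_n$ converges to $R[w]$, where:

$$q(p)=P(\mathrm{Bin}(k,p)\ge h)\qquad\qquad w(p)=\frac{pq}{pq+(1-p)(1-q)} \tag{2}$$

Since $w\le q$, this would make editing at least as accurate as the vote that it uses. However, the argument treats the retained examples as independent. They are not, because nearby examples share voters and vote on each other. Penrod and Wagner (1977) pointed out the flaw, and their own analysis is confined to one dimension. To my knowledge, the asymptotic error in higher dimensions, and its relation to $R_1$ and $R_k$, have remained open.

Section 2 holds the inputs fixed and shows that the edited rule is a chain of majority gates. This gives two bounds that hold for every arrangement of neighbors. Section 3 proves a sharp bound for $k=3$, the usual choice in practice.

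Section 4 turns to random inputs. It extends the bounds to all distributions, constructs the worst cases, and finds the limit of $L_n$ for distributions with densities. Section 5 considers the choice of $k$, and proves that editing is universally consistent when $k$ grows. Section 6 discusses related work, and Section 7 lists the questions that remain.

## 2 Editing with Fixed Inputs

In this section and the next, the inputs are fixed. The correct label is 0, and the observed labels are independent, each equal to 1 with probability $p$. Turney (1994) analyzes a single vote in this setting. We assume $0<p\le 1/2$, since the bounds are trivial when $p=0$, and we write $r=1-p$.

### 2.1 Monotone Functions

A boolean function is *monotone* if changing an input from 0 to 1 never lowers the output. It is *self-dual* if negating all of the inputs negates the output. Both properties are preserved by composition. Let $\mu_p(G)$ be the probability that $G=1$ when the inputs are independent Bernoulli($p$) variables.

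**Lemma 1:** Let $G$ and $G'$ be monotone, and let $\kappa=\ln r/\ln p\in(0,1]$. The events $G=0$ and $G'=0$ are nonnegatively correlated, and:

$$\mu_r(G)\ge\mu_p(G)^\kappa \tag{3}$$

*Proof:* The first statement is the inequality of Harris (1960). The second is Theorem 2.38 of Grimmett (1999). □

Order $\{0,1\}^j$ lexicographically, with 1 before 0. A *lexicographic function* is the indicator of an initial segment. Such functions are monotone. If $H$ is lexicographic and $x$ is a new first variable, then $x\wedge H$ and $x\vee H$ are lexicographic. Successive segments differ in $\mu_r$ by at most $r^j$, so the values $\mu_r(H)$ are dense in $[0,1]$.

The following is a known form of the Kruskal–Katona theorem (see Ellis *et al.*, 2019).

**Lemma 2:** If $G$ is monotone, $H$ is lexicographic, and $\mu_r(G)<\mu_r(H)$, then $\mu_p(G)\le\mu_p(H)$.

*Proof:* The Kruskal–Katona theorem says that, among families of $\ell$-subsets of $\{1,\dots,N\}$ with a given number of members, the lexicographically first family has the fewest supersets of each size $\ell'\ge\ell$. Regard $G$ and $H$ as families of subsets of $\{1,\dots,N\}$, and put $\ell=\lfloor pN\rfloor$ and $\ell'=\lfloor rN\rfloor$.

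Suppose $\mu_p(G)>\mu_p(H)$. For large $N$, the family $G$ has more $\ell$-sets than $H$, and every $\ell'$-set of $H$ contains an $\ell$-set of $H$. Hence $G$ has at least as many $\ell'$-sets as $H$. Letting $N\to\infty$ gives $\mu_r(G)\ge\mu_r(H)$, a contradiction. □

### 2.2 A Chain of Majorities

Number the examples by their distance from the test input. Example $t$ has a label $y_t$, a set $N_t$ of $k$ neighbors with $t\notin N_t$, and a vote $V_t$. Nothing else is assumed about the sets $N_t$. Fix a depth $T\le n$ and define:

$$F_{T+1}=y_1\qquad\qquad F_t=\mathrm{maj}(y_t,V_t,F_{t+1})\qquad t=T,\dots,1 \tag{4}$$

Let $F=F_1$ and $f=\mu_p(F)$.

**Theorem 1:** Each $F_t$ is a monotone, self-dual function of the labels. If any of the first $T$ examples is retained, then $F$ is the prediction of the edited rule. The probability that none of them is retained is at most $r^{T/(2k+1)}$.

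*Proof:* The first statement follows by composition. If $y_t=V_t$, then example $t$ is retained and $F_t=y_t$. Otherwise it is deleted and $F_t=F_{t+1}$. This proves the second statement.

Join two of the first $T$ examples if either is a neighbor of the other. The graph has at most $kT$ edges, so by Turán's theorem it has an independent set of size at least $T/(2k+1)$. The labels outside this set determine the votes on its members. Given those labels, the members are deleted independently, each with probability at most $r$. □

The chain yields two general bounds.

**Theorem 2:** If $T\ge h$, then:

$$f\le p\qquad\text{and}\qquad f\le q+\binom kh(pr)^h \tag{5}$$

*Proof:* Self-duality and (3) give $1-f=\mu_r(F)\ge f^\kappa$. If $f>p$, then $1-f<r=p^\kappa<f^\kappa$, which is impossible.

For the second bound, let $a_t$ and $b_t$ be the probabilities of $F_t=1$ and $V_t=1$, given $y_1=\dots=y_{t-1}=1$. Let $F'$ be $F_{t+1}$ with $y_t$ set to 1. By monotonicity, $F_t\le\mathrm{maj}(y_t,V_t,F')$. Neither $V_t$ nor $F'$ depends on $y_t$. Checking the four values of $(V_t,F')$, and using $p\le r$, we see that the mean of this majority over $y_t$ is at most $rV_t+pF'$. Therefore:

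$$a_t\le r\,b_t+p\,a_{t+1} \tag{6}$$

The condition in $b_{j+1}$ fixes at most $j$ voters. Iterating (6), with $a_{h+1}\le1$, gives:

$$f\le p^h+\sum_{j=0}^{h-1}p^jr\,P(\mathrm{Bin}(k-j,p)\ge h-j) \tag{7}$$

The right side is $P(\mathrm{Bin}(k+1,p)\ge h)$, split according to the position of the first failure. This equals $q+pP(\mathrm{Bin}(k,p)=h-1)=q+\binom kh(pr)^h$. □

A vote of $k+1$ labels is wrong with probability $q$ when ties are settled by a fair coin. Theorem 2 says that editing is no worse than such a vote when every tie is lost.

## 3 Three Nearest Neighbors

When $k=1$, we have $q=p$, so Theorem 2 gives $f\le q$. The same is true when $k=3$, but the proof is longer.

**Theorem 3:** If $k=3$ and $T\ge8$, then $f\le q=3p^2-2p^3$.

*Proof:* Let $G$ be $F$ with $y_1$ set to 0. By (4), $G\le V_1$. By self-duality, $\mu_r(G)=P(F=0\mid y_1=1)$. Define $\Psi(G)=p\,\mu_r(G)-r\,\mu_p(G)$. Then $f=p-\Psi(G)$ and $q=p-pr(r-p)$, so we must show:

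$$\Psi(G)\ge pr(r-p) \tag{8}$$

We begin with a lower bound on $\mu_r(G)$. Set $y_1=1$. For $t=2,\dots,8$, form a triple from $t$ and two members of $N_t\setminus\{1\}$. If the triple has no 1, then $t$ is retained with label 0. If it has exactly one 1, then $t$ is not retained with label 1.

A triple can belong to at most three values of $t$, so there are at least three distinct triples. Let $U,U',U''$ be the first three to appear. Each of the following disjoint events implies $F_2=0$:

1. $U$ has no 1.
2. $U$ has exactly one 1, and $U'$ has none.
3. $U$ and $U'$ each have exactly one 1, and $U''$ has none.

The first event has probability $r^3$. If $|U\cap U'|$ is 2 or 1, the second has probability $pr^3$ or $2pr^4$, and both are at least $pr^3$.

If $U$ and $U'$ are disjoint, the second event has probability $3pr^5$. Let $U''$ meet $U$ and $U'$ in $i\le2$ and $j\le2$ elements. The third event has probability:

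$$(3pr^2)^2\,(1-i/3)(1-j/3)\,r^{3-i-j}\ \ge\ \tfrac98p^2r^4$$

Here we used $1-i/3\ge2^{-i}$ and $r\ge1/2$. Since $3r^2+\frac98pr=r(15r+9)/8>1$, the second and third events together have probability at least $pr^3$.

In every case, $P(F_2=0\mid y_1=1)\ge r^3(1+p)$. When $y_1=1$, we have $F=0$ exactly when $V_1=F_2=0$. Lemma 1 and $1-q\ge r$ now give:

$$\mu_r(G)\ge r^3(1-p^2) \tag{9}$$

The rest of the proof has three cases.

*Case 1:* $\mu_r(G)<r^2$. For lexicographic $H$, consider the lexicographic functions:

$$H_2=x_1\wedge x_2\wedge(x_3\vee H)\qquad H_3=x_1\wedge x_2\wedge x_3\wedge(x_4\vee x_5\vee H)$$

For $j=2,3$, direct calculation gives:

$$\Psi(H_j)=pr(r-p)+(pr)^j\big(\mu_r(H)-\mu_p(H)\big)\ge pr(r-p)$$

The values $\mu_r(H_2)$ are dense in $[r^3,r^2]$, and the values $\mu_r(H_3)$ are dense in $[r^3(1-p^2),r^3]$. By (9), for any $\varepsilon>0$ we can choose $H_j$ with $0<\mu_r(H_j)-\mu_r(G)<\varepsilon$. Lemma 2 gives $\mu_p(G)\le\mu_p(H_j)$. Thus $\Psi(G)\ge\Psi(H_j)-\varepsilon$, and (8) follows.

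*Case 2:* $\mu_r(G)\ge r^2$ and $\mu_p(G)\le p^2$. Then (8) is immediate.

*Case 3:* $\mu_p(G)>p^2$. The function $G$ vanishes unless the labels on $N_1$ are 110, 101, 011, or 111. Let $g_1,g_2,g_3,g$ be the values of $\mu_p$ for these four restrictions of $G$, and let primes denote the values of $\mu_r$. Then:

$$\mu_p(G)=p^2r\sum g_i+p^3g\qquad\qquad\mu_r(G)=r^2p\sum g_i'+r^3g'$$

Since $r-p=r^2-p^2$, inequality (8) is equivalent to:

$$pr\sum(g_i'-g_i)+p^2(1-g)\ \ge\ r^2(1-g') \tag{10}$$

The assumption of this case says that $r\sum g_i>r+p(1-g)$. Monotonicity gives $g_i\le g$, so $g>0$. By (3), $g_i'-g_i\ge g_i(g^{\kappa-1}-1)$. Hence the left side of (10) is at least:

$$pr(g^{\kappa-1}-1)+p^2(1-g)g^{\kappa-1} \tag{11}$$

Let $I=\int_g^1x^{\kappa-1}dx$. We have $g^{\kappa-1}-1=(1-\kappa)\int_g^1x^{\kappa-2}dx\ge(1-\kappa)I$, and also $(1-g)g^{\kappa-1}\ge I$. So (11) is at least $(p-pr\kappa)I$. By (3), the right side of (10) is at most $r^2(1-g^\kappa)=r^2\kappa I$.

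It remains to check $p\ge r\kappa$, that is, $p\ln(1/p)-r\ln(1/r)\ge0$. This expression is concave on $[0,1/2]$ and vanishes at both ends. □

## 4 Random Inputs

We now return to random examples. To break distance ties, give every example, including the test example, an independent uniform tag in $[0,1]$. Equal distances are ordered by the absolute difference of the tags.

### 4.1 General Case

Regard the test example as example 0 of a sample of size $n+1$. Let $\mathcal N_K(j)$ be the $K$ nearest neighbors of example $j$ in this sample. The following lemma is essentially due to Stone (1977).

**Lemma 3:** Let $g_j\ge0$ be a fixed function of example $j$ and the unordered set of the other examples. There is a constant $\gamma$, depending only on $d$, such that:

$$E\sum_{j\in\mathcal N_K(0)}g_j\le\gamma K\,Eg_0$$

*Proof:* By exchangeability, the left side is the mean of $g_0$ times the number of $j$ with $0\in\mathcal N_K(j)$. At most $2K$ such $j$ have $X_j=X_0$. Cover the rest of the space by finitely many cones with apex $X_0$ and angular diameter below $60^\circ$. Within a cone, the farthest such $j$ is strictly closer to all the others than to $X_0$. So each cone contains at most $K$ of them. □

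Let $f_{n,T}$ be the value of $f$ from Section 2.2, for the sampled inputs and the noise level $p=p(X)$.

**Lemma 4:** For fixed $k$ and every distribution on $\mathbb R^d\times\{0,1\}$:

$$\lim_{T\to\infty}\ \limsup_{n\to\infty}\ \big|L_n-E[p+(1-2p)f_{n,T}]\big|=0 \tag{12}$$

The same holds in any separable metric space if $\eta$ is continuous.

*Proof:* Let $J$ consist of the $T$ examples nearest to $X$, together with their neighbors. Put $K=\max\{T,k+1\}$. Every member of $J$ lies within three times the distance from $X$ to its $K$-th nearest neighbor. That distance tends to zero almost surely (Cover & Hart, 1967). Thus, for continuous $\eta$:

$$E\sum_{j\in J}|\eta(X_j)-\eta(X)|\to0 \tag{13}$$

In $\mathbb R^d$, every member of $J$ is reached from example 0 in one or two steps of $\mathcal N_K$. Two applications of Lemma 3 give $E\sum_{j\in J}g(X_j)\le(\gamma K+\gamma^2K^2)Eg(X)$ for all $g\ge0$. Approximating $\eta$ in mean by bounded continuous functions therefore extends (13) to every $\eta$.

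Generate the label of example $j$ by comparing a uniform variable with $\eta(X_j)$. Generate a second label by comparing the same variable with $\eta(X)$. By (13), the two labelings agree on $J$ with probability tending to 1. Up to an exchange of 0 and 1, the second labeling follows the model of Section 2. By Theorem 1, the limit superior in (12) is at most $E[(1-p)^{T/(2k+1)}\mathbf 1\{p>0\}]$, which tends to zero with $T$. □

**Theorem 4:** Under either assumption of Lemma 4, for every odd $k$:

$$\limsup_{n\to\infty}L_n\le\min\Big\{R_1,\ \ R_k+\frac1{\sqrt{2\pi e}\,(k+1)}\Big\} \tag{14}$$

For $k=1$ and $k=3$, we have $\limsup L_n\le R_k$.

*Proof:* Combine Lemma 4 with Theorems 2 and 3. With $x=1-2p$, the extra term in (5) contributes at most:

$$\tfrac12\binom{2h}h4^{-h}\,x(1-x^2)^h\le\frac{xe^{-hx^2}}{2\sqrt{\pi h}}\le\frac1{2h\sqrt{2\pi e}}$$

Since $2h=k+1$, this proves (14). □

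### 4.2 Worst Case

The lower bounds are easiest to describe without coordinates. A *design* consists of finitely many numbered types, a positive integer $\lambda_a$ for each type $a$, and a symmetric table $D(a,b)$. Draw independent Poisson($\lambda_a$) numbers of examples of each type. Number the examples, with lower types first, and give them independent Bernoulli($p$) labels.

Each example ranks the others by increasing $D$, breaking ties by number, and takes the first $k$ as its neighbors. Let $\rho$ be the probability that there are more than $k$ examples, that some example is retained, and that the lowest-numbered retained example has label 1.

**Lemma 5:** For every design and every $\varepsilon>0$, there are a dimension $d$ and a distribution on $\mathbb R^d\times\{0,1\}$, with nonatomic inputs and $\eta\equiv p$, such that:

$$\limsup L_n\ge p+(1-2p)(\rho-\varepsilon)$$

*Proof:* Add a last type, called *ordinary*. All of its entries in $D$ equal one constant, larger than the other entries. Choose its mean to be more than a fraction $1-\varepsilon/2$ of the sum $\Lambda$ of all the means.

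For a large integer $M$, take $d=\Lambda M$ numbered sites, with $\lambda_aM$ sites of type $a$ and lower types first. Let $a_i$ be the type of site $i$. For small $\xi>0$, choose unit vectors $u_1,\dots,u_d\in\mathbb R^d$ with:

$$\|u_i-u_j\|^2=2+\xi D(a_i,a_j)+\xi^2(i+j)\qquad i\ne j$$

These vectors exist because their Gram matrix is close to the identity. Each site ranks the others strictly, first by $D$ and then by number. An ordinary site ranks them by number alone.

Let $X=\sum_{l\ge1}\beta^lu_{I_l}$, where the digits $I_l$ are independent uniform sites. Call the set of points with given first $l$ digits a *cell*. If $\beta>0$ is small enough, points in a cell are closer to each other than to points outside it. Moreover, points in a cell with distinct next digits rank each other as those sites do.

Take $n=\Lambda d^l$ and let $l\to\infty$. Classify the examples in the cell of the test input by the type of their next digit. The counts converge to independent Poisson($\lambda_a$) variables. For large $M$, with limiting probability at least $1-\varepsilon$, the test input is ordinary and all next digits in its cell are distinct. If the cell also has more than $k$ examples of the original types, then they are edited exactly as in the design, and the test input ranks them first, by number. □

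The simplest design shows that editing may gain nothing over voting.

**Theorem 5:** For every odd $k$, every $p\in(0,1/2]$, and every $\varepsilon>0$, there is a distribution with $\eta\equiv p$ for which $\limsup L_n\ge R_k-\varepsilon$.

*Proof:* Use one type, and let $W$ be the majority label of the first $k$ examples. Every later example has vote $W$. One of the first $k$ examples is retained only if at least $h+1$ of the first $k+1$ examples have its label, and then its label is $W$. Thus every retained example has label $W$. As the mean of the type grows, the probability that some example is retained tends to 1. Hence $\rho\to q$, and Lemma 5 applies. □

Theorems 3 and 5 suggest that $R_k$ is the worst case for all $k$. This is false.

**Theorem 6:** There is a constant $c>0$ such that, for every sufficiently large odd $k$, some distribution on a Euclidean space has $\limsup L_n\ge R_k+c/k$.

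*Proof:* Use seven types. Types 1 to 5 form the *front*. Their means are $2\lambda c_i$, where $(c_1,\dots,c_5)=(2,1,1,2,1)$ and $\lambda$ is an integer to be chosen. For distinct front types, set $D(i,j)=\max\{i,j\}$, except that $D(3,5)=3$. For $i\le5$, set $D(i,7)=i+\frac12$. Complete the table by symmetry, and set all other entries to 8.

Say that front type $i$ *sees* front type $j$ if $j<i$, or if $(i,j)=(3,5)$. Let $m$ be the number of front examples. We may assume $m\le k/2$, since for fixed $\lambda$ this fails with probability $o(k^{-1/2})$. Take $\lambda_6$ and $\lambda_7$ so large that, except with probability $o(k^{-1/2})$, both types have more than $k$ examples and some example of type 6 is retained.

The neighbors of a front example are all examples of the types that it sees, completed by the first examples of type 7. Examples of type 6 rank the others by number. As in Theorem 5, any retained example of type 6 has the majority label $W$ of the first $k$ examples. Thus the prediction $F$ is the label of the first retained front example, or $W$ if there is none.

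*Expansion for fixed counts.* Recode labels 0 and 1 as $+1$ and $-1$. Choose $p$ so that their mean is $\delta=1-2p=\theta/\sqrt k$, where $0<\theta\le1$. Let $\Phi$ be the standard normal distribution function, and put $\alpha=2\Phi(\theta)-1$ and $\phi=\Phi'(\theta)$.

Fix the five front counts. Let $y$ be the vector of front labels. Let $s$ be the sum of the first $k-m$ labels of type 7, and let $z$ be the vector of the next $m$. Define $V=\mathrm{sgn}(s+\sum z_i)$. This is a vote of $k$ labels, so its mean is $\alpha_k=1-2q$, and $\alpha_k\to\alpha$. Also $W=\mathrm{sgn}(s'+\sum y_i)$, where $s'$ is an independent copy of $s$.

As $k\to\infty$, the distribution of $(y,z)$ tends to the uniform distribution. The local central limit theorem gives:

$$\sqrt k\,P(s=j)\to2\phi\qquad\text{for each }j\text{ with }j+m\text{ odd} \tag{15}$$

Let $A(s,y,z)$ be the label of the first retained front example, or 0 if there is none. This function does not depend on $k$. Let $B$ be the indicator that every $y_i$ equals $-V$, and let $H=\mathbf 1\{A=0\}-B$. Then:

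$$F-V=\big[(A-V)\mathbf 1\{A\ne0\}-HV\big]+HW+B(W-V) \tag{16}$$

When $|s|>m$, all front votes equal $V$, so $H$ and the bracket vanish. The bracket is an odd function of $(s,y,z)$. By (15), its mean is $o(k^{-1/2})$.

Let $\nu(s,z)$ be the number of vectors $y$ for which the whole front is deleted. With $z$ uniform, define:

$$\Gamma=2\sum_{s:\ s+m\text{ odd}}E_z\big[\nu(s,z)-1\big] \tag{17}$$

Since $E[W\mid s,y,z]\to\alpha$, (15) gives $\sqrt k\,E[HW]\to2^{-m}\alpha\phi\,\Gamma$.

The last term of (16) has mean:

$$\frac{1+\alpha_k}2\Big(\frac{1-\delta}2\Big)^m(e_--1)+\frac{1-\alpha_k}2\Big(\frac{1+\delta}2\Big)^m(e_++1)$$

Here $e_\pm=E\,\mathrm{sgn}(s'\pm m)=\alpha_k\pm2m\phi/\sqrt k+o(k^{-1/2})$, by (15). Expanding and adding the three terms, we obtain:

$$\sqrt k\,E[F-V]\to2^{-m}\big[m\theta(1-\alpha^2)+(\Gamma-2m)\alpha\phi\big] \tag{18}$$

For $m\le k/2$, every value of $s$ has probability $O(k^{-1/2})$. The same calculation therefore bounds the left side of (18) by $O(m+1)$ in absolute value, uniformly in $k$. By dominated convergence, we may average (18) over the counts.

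*The sign of the average.* Weighting Poisson counts by $2^{-m}$ halves their means and contributes a factor $e^{-7\lambda}$. Let $E'$ denote expectation with means $\lambda c_i$. As $\theta\to0$, we have $\alpha\to0$ and $\alpha\phi/\theta\to1/\pi$. Hence the average of (18) is negative for small $\theta$, provided that:

$$E'[(\pi-2)m+\Gamma]<0 \tag{19}$$

Front examples of the same type have the same vote. If all are deleted, then all examples of type $i$ have one label $x_i$, so $\nu\le32$. Fix a non-integer $\sigma$, and let $s$ be the integer of the correct parity nearest to $\lambda\sigma$. As $\lambda\to\infty$, the counts are $\lambda c_i+o(\lambda)$ and the partial sums of $z$ are $o(\lambda)$, in probability. So $\nu(s,z)$ converges in probability to the number of solutions of:

$$x_1=-\mathrm{sgn}(\sigma)\qquad x_2=-\mathrm{sgn}(\sigma+2x_1)\qquad \tau=\sigma+2x_1+x_2$$

$$x_3=-\mathrm{sgn}(\tau+x_5)\qquad x_4=-\mathrm{sgn}(\tau+x_3)\qquad x_5=-\mathrm{sgn}(\tau+x_3+2x_4)$$

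If $|\sigma|>4$, then $|\tau|>1$. This determines $x_3$ and $x_4$, and then $x_5$, so there is exactly one solution. If $|\sigma|<4$, then $|\tau|<1$. This forces $x_3=-x_5$ and $x_4=x_5$, and then $x_5=-x_5$, so there is no solution.

The sum (17) has spacing 2, so $E'\Gamma/\lambda$ is the integral of $E'E_z[\nu-1]$ over $\sigma$. The integrand is at most $32P(m\ge|s|)=O(1/(1+\sigma^2))$ in absolute value, uniformly in $\lambda$. Hence $E'\Gamma/\lambda\to-8$. Since $E'm=7\lambda$:

$$\frac1\lambda E'[(\pi-2)m+\Gamma]\to7\pi-22<0 \tag{20}$$

Fix $\lambda$ so that (19) holds, and then fix a small $\theta$. Since $P(F=-1)=q-E[F-V]/2$, we get $\rho\ge q+c'/\sqrt k$ for some $c'>0$ and all large $k$. Apply Lemma 5 with $\varepsilon=c'/(2\sqrt k)$ and $1-2p=\theta/\sqrt k$. □

The mechanism is as follows. When the voters of type 7 are nearly tied, the front is rarely deleted entirely, so the rule follows a vote that carries almost no information. When those voters are decisive, the front is deleted only if all of its labels oppose them. Those same labels then take part in the vote $W$ that replaces them.

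### 4.3 Distributions with Densities

The examples above are singular distributions. A density gives more regular behavior. Give the points of a homogeneous Poisson process in $\mathbb R^d$ independent Bernoulli($p$) labels, and edit them. Let $f_d(p)$ be the probability that the retained point nearest the origin has label 1.

**Theorem 7:** Fix an odd $k$.

1. If $X$ has a density on $\mathbb R^d$, then $L_n\to R[f_d]$.
2. For every $d$, we have $f_d(p)>w(p)$ for all sufficiently small $p>0$.
3. As $d\to\infty$, $f_d\to w$ uniformly on $[0,1/2]$.

*Proof:* Almost every test input is a Lebesgue point at which the density is positive. Magnify the sample around such a point by $n^{1/d}$. On each bounded ball, it converges in total variation to a homogeneous Poisson process. As in Lemma 4, the first $T$ votes depend only on points within three times the distance to the $K$-th nearest point. Thus the conditional mean of $f_{n,T}$ converges to its Poisson counterpart. Letting $T\to\infty$, Theorem 1 and Lemma 4 give the first statement.

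For the second statement, the nearest point is retained with label 1 with probability $pq$, whatever the positions. With positive probability, the ball of radius 12 contains exactly $k+2$ points, of which $k+1$ have norm below 1 and one has norm between 4 and 5. The inner points are then mutual neighbors, and all neighbors of the outer point are inner points.

Suppose that the outer point and $h$ of its neighbors have label 1, while the other $h$ inner points have label 0. Every inner point is deleted, and the outer point is retained. Hence $f_d(p)\ge pq+c\,p^{h+1}r^h$, where $c>0$ depends on $k$ and $d$. On the other hand, $w(p)=pq+O(p^{h+2})$.

For the third statement, scale the process so that a unit ball contains $M$ points on average. We use Mecke's formula for expected counts in a Poisson process. Except with probability $P(\mathrm{Poi}(M)<T)+MP(\mathrm{Poi}(M)<k)$, the first $T$ points lie in the unit ball, and each has all its neighbors within distance 1. This probability does not depend on $d$, and it tends to zero as $M\to\infty$.

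If two of the sets $N_t\cup\{t\}$ then intersect, two points of the unit ball are within distance 1 of each other, or both are within distance 1 of a third point. The expected number of such configurations is at most:

$$M^2P(\|U_1+U_2\|\le1)+M^3P(\|U_1+U_2+U_3\|\le1)$$

Here the $U_i$ are independent and uniform in the unit ball. As $d\to\infty$, the two squared norms tend to 2 and 3 in probability. So the $T$ sets are disjoint with probability tending to 1.

When they are disjoint, the first $T$ examples behave independently. Each is retained with label 1 with probability $pq$, and with label 0 with probability $r(1-q)$. These sum to at least $1/2$. Therefore $\limsup_d\sup_p|f_d-w|\le2^{-T}$ for every $T$. □

## 5 Application

A user of editing will want to know how far it can be from the Bayes error. For $k=1$ and $k=3$, Theorems 4 and 5 determine the smallest $C$ such that $\limsup L_n\le CR^*$ for all dimensions and distributions. It is $1+\sup_p(1-2p)q(p)/p$.

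| $k$ | Constant implied by Wilson's formula | Exact constant |
|---|---|---|
| 1 | about $1.21$ | $2$ |
| 3 | about $1.15$ | $(17+7\sqrt7)/27\approx1.316$ |

Thus editing with $k=3$ gives exactly the guarantee of three neighbors, while using one neighbor at prediction time. The Bayes error itself can be reached by letting $k$ grow.

**Theorem 8:** If $k$ is odd, $k\to\infty$, and $k/n\to0$, then $L_n\to R^*$ for every distribution on $\mathbb R^d\times\{0,1\}$.

*Proof:* Let $g_j$ be the absolute difference between $\eta(X_j)$ and the mean label on $\mathcal N_k(j)$. Stone (1977) proves that $Eg_0\to0$ under these conditions on $k$. His proof depends on tie-breaking only through the inequality of Lemma 3.

Fix $T$. Lemma 3 gives $E\sum_{j\in\mathcal N_T(0)}g_j\to0$. Removing the test example changes each mean label by at most $1/k$. By (13), the values of $\eta$ at these $T$ examples converge in mean to $\eta(X)$.

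So, when $\eta(X)\ne1/2$, the first $T$ votes all equal the Bayes prediction, with probability tending to 1. The edited rule then makes that prediction unless all $T$ labels disagree with it. The latter event has limiting probability at most $2^{-T}$. Let $T\to\infty$. □

## 6 Related Work

The closest work is that of Wilson (1972), Wagner (1973), and Penrod and Wagner (1977). Devroye *et al.* (1996, Chapter 19) survey it. Devijver and Kittler (1982) avoid the dependence problem by changing the algorithm, so that one part of the sample is edited by another. The results here apply to Wilson's algorithm unchanged. Theorem 7 shows that the independence he assumed does appear, for densities, in the limit of high dimension.

Bahri *et al.* (2020) analyze filtering by nearest neighbors when $k$ grows, under regularity assumptions. Xue and Kpotufe (2018) relabel examples by a vote instead of deleting them. Those papers obtain rates of convergence. They do not determine the error of deletion with a fixed $k$.

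The inequality $f\le p$ for monotone self-dual functions is classical, and follows from the work of Moore and Shannon (1956). Its relevance to editing comes from Theorem 1. The comparison with lexicographic functions in Theorem 3 follows a pattern from the theory of intersecting families (Frankl, 1987). The first $k$ examples in Theorem 5 are an extreme case of the *hubs* studied by Radovanović *et al.* (2010).

## 7 Future Work

The smallest $k$ for which editing can be worse than voting is not determined here. It is at least 5, and the proof of Theorem 6 needs a much larger value. The lower bounds use singular distributions in high dimension, and they hold along an infinite sequence of sample sizes. It remains open whether $f_d\le q$ for all $k$ and $d$, which would rule out the effect for densities.

It would also be useful to treat more than two classes, and to analyze repeated editing (Tomek, 1976), in which the neighbors are recomputed after each pass.

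## 8 Conclusion

The edited nearest neighbor rule is a chain of majority gates. This representation allows its error to be bounded without assuming that the retained examples are independent. Asymptotically, editing never harms the single nearest neighbor rule. Its worst-case excess over the $k$ nearest neighbor rule is zero for $k=1$ and $k=3$, and has order $1/k$ for large $k$. For densities, the limiting error is given by editing a Poisson process. Wilson's formula fails in each fixed dimension, but it is the limit of this error as the dimension grows.

## References

Bahri, D., Jiang, H., & Gupta, M. (2020). Deep k-NN for noisy labels. *ICML*.

Cover, T. M., & Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13.

Devijver, P. A., & Kittler, J. (1982). *Pattern Recognition: A Statistical Approach*. Prentice-Hall.

Devroye, L. (1981). On the asymptotic probability of error in nonparametric discrimination. *Annals of Statistics*, 9.

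Devroye, L., Györfi, L., & Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Ellis, D., Keller, N., & Lifshitz, N. (2019). On a biased edge isoperimetric inequality for the discrete cube. *Journal of Combinatorial Theory A*, 163.

Frankl, P. (1987). Erdős–Ko–Rado theorem with conditions on the maximal degree. *Journal of Combinatorial Theory A*, 46.

Grimmett, G. (1999). *Percolation* (2nd ed.). Springer.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56.

Moore, E. F., & Shannon, C. E. (1956). Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262.

Penrod, C. S., & Wagner, T. J. (1977). Another look at the edited nearest neighbor rule. *IEEE Transactions on Systems, Man, and Cybernetics*, 7.

Radovanović, M., Nanopoulos, A., & Ivanović, M. (2010). Hubs in space: Popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research*, 11.

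Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, 5.

Tomek, I. (1976). An experiment with the edited nearest-neighbor rule. *IEEE Transactions on Systems, Man, and Cybernetics*, 6.

Turney, P. (1994). Theoretical analyses of cross-validation error and voting in instance-based learning. *Journal of Experimental and Theoretical Artificial Intelligence*, 6.

Wagner, T. J. (1973). Convergence of the edited nearest neighbor. *IEEE Transactions on Information Theory*, 19.

Wilson, D. L. (1972). Asymptotic properties of nearest neighbor rules using edited data. *IEEE Transactions on Systems, Man, and Cybernetics*, 2.

Xue, L., & Kpotufe, S. (2018). Achieving the time of 1-NN, but the accuracy of k-NN. *AISTATS*.
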